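# Restless Bandits: Rational Power Laws for the Cost of a Rigid Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Of $n$ identical restless projects, exactly $\alpha n$ are to be operated at each instant of discrete time. Whittle bounded the optimal total reward rate by imposing this constraint only on average. We ask by how much the bound overshoots, for finite projects whose states communicate aperiodically. The gap is at most of order $\sqrt n$, and we construct projects for which it has order exactly $n^\theta$, for any prescribed rational $\theta$ in $(0,\frac12)$. When the relaxed problem has a unique solution we give a complete classification: the gap is bounded, or of order $\sqrt n$, or of order $n^\theta$ for an explicit fraction $\theta$ of *odd denominator*. Every such fraction in $(0,\frac12)$ is realised by an indexable project with a unique relaxed solution. A gap of order $n^{1/4}$ is therefore possible, but only if the relaxed problem has a tie.

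RESTLESS BANDITS; LAGRANGIAN RELAXATION; LOWER BOUNDS; MARGINAL STABILITY; COMPLEX DISCOUNT FACTORS

## 1. Introduction

Whittle (1988) compared three reward rates for a population of $n$ projects, $m$ of which are to be active:

$$R_{\rm ind}(m)\le R_{\rm opt}(m)\le R(m).$$

The first is earned by his index policy. The second is the best attainable with exactly $m$ projects active at all times, and the third is the best attainable with $m$ active on average. Our subject is the gap

$$\Delta_n=R(m)-R_{\rm opt}(m),\qquad m=\alpha n .$$

This is the amount by which Whittle's upper bound could be lowered. It also limits any guarantee which compares a policy with that bound. Rewards are totals throughout, and are not divided by $n$.

Whittle conjectured that the three rates agree to within $o(n)$ for indexable projects, because the relaxed policy misses the constraint only by about $\sqrt n$. Weber and Weiss (1990), working in continuous time, showed that this can fail for the index policy, although $\Delta_n=o(n)$. In discrete time, Gast, Gaujal and Yan (2023) and Hong et al. (2024a) obtained $\Delta_n=O(\sqrt n)$ under unichain and aperiodicity conditions. Yan (2024) and Goldsztajn and Avrachenkov (2024) obtained $o(n)$ under weaker conditions.

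The finer results concern two extremes. Gast, Gaujal and Yan showed that the gap is exponentially small at a non-singular global attractor, and can have order $\sqrt n$ at a singular one. The work closest to ours is that of Hong et al. (2024b). They obtain an exponentially small gap from non-degeneracy and local stability, and a lower bound of order $\sqrt n$ for a class of locally unstable projects. Hong et al. (2026) obtain a bounded gap with several constraints, again assuming local stability.

We show that every rational power between these extremes occurs. For a first example, suppose that a job begun on day $0$ needs attention on days $0,1,3,4$, and that the staff must also answer random service calls. To keep exactly $m$ staff busy, the number $u_t$ of jobs begun on day $t$ must satisfy

$$u_t+u_{t-1}+u_{t-3}+u_{t-4}=m-(\text{calls on day }t).$$

The polynomial $1+\beta+\beta^3+\beta^4$ has a double zero at $-1$. Fluctuations of size $\sqrt n$ in the calls therefore build up an oscillation of size $\sqrt n\,T^{3/2}$ in time $T$. This must be checked by the time $T\approx n^{1/3}$, and the cheapest way of checking it turns out to cost $n^{1/3}$ per day.

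Two further effects produce the other exponents. First, the noise may itself be weak near the resonant frequency. Allowance for this yields all fractions of odd denominator, and we prove that no other intermediate order is possible when the relaxed optimum is unique. Second, a tie may let the controller hold a reserve of flexible projects, of a size intermediate between $\sqrt n$ and $n$. The reserve absorbs the noise of the others but creates noise of its own, and the compromise yields the even denominators.

## 2. The exponent of a population

A project has finite state space $\mathcal X$, transition matrices $P_k$ and rewards $g_k$, where $k=1$ is the active phase and $k=2$ the passive. We assume throughout that

$$P_1+P_2\ \text{ is irreducible and aperiodic.}\tag{1}$$

The rational number $\alpha\in(0,1)$ is fixed, and $n$ runs through values for which $m=\alpha n$ is an integer. The rate $R_{\rm opt}$ may depend on the initial states, but our estimates are uniform in them. The letters $c,C$ denote positive constants independent of $n$. We write $a_n\asymp b_n$ if $cb_n\le a_n\le Cb_n$ for large $n$, and $\|Z\|_2=(E|Z|^2)^{1/2}$.

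For a vector $y$ indexed by pairs $(x,k)$, put $\bar y(x)=y(x,1)+y(x,2)$. In its usual linear programming form, Whittle's bound says that $R(m)/n$ is the maximum of $g\cdot y=\sum g_k(x)y(x,k)$ subject to

$$y\ge0,\quad \sum y=1,\quad \sum_x y(x,1)=\alpha,\quad \bar y(x')=\sum_{x,k}y(x,k)P_k(x,x').\tag{2}$$

For given $P_1,P_2,\alpha$, the optimum is unique unless $g$ lies in one of finitely many hyperplanes.

Call a pair *efficient* if some optimal $y$ is positive on it. Let $\mathcal S$ be the set of states occurring in efficient pairs. Under the efficient transitions $\mathcal S$ splits into closed communicating *classes*. A state is *marginal* if both its phases are efficient.

Suppose the optimum is unique. The columns of (2) belonging to efficient pairs are then linearly independent. Their rank is at most $|\mathcal S|+2$ minus the number of classes. So there is at most one marginal state, and if there is one then $\mathcal S$ is a single class.

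Whenever there is at most one marginal state, we use the following notation.

- $Q$ is the transition operator, acting on measures on $\mathcal S$, of the policy which uses efficient phases and rests the marginal state.
- $b(z)$ is the mass which $z$ gives to the active states of this policy.
- $H$ is the space of complex measures on $\mathcal S$ with total mass zero on each class.
- $V\subset H$ is spanned by the differences $1_x-1_{x'}$, where $x,x'$ are possible successors of the same efficient pair. These are the directions in which noise can act.

Suppose there is a marginal state $x_0$, and that the state counts deviate from their optimal values by $z\in H$. To keep $m$ projects active using only efficient pairs, one must activate $b(z)$ fewer at $x_0$. Write $\Lambda z$ for the resulting deviation in the counts of pairs. The expected deviation one step later is

$$Az=Qz-b(z)\delta,\qquad \delta=P_1(x_0,\cdot)-P_2(x_0,\cdot).\tag{3}$$

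The local stability of Hong et al. (2024b) is essentially the requirement that $A$ have spectral radius less than 1.

Fix a Jordan form of $A$ on $H$. Each block with eigenvalue $|\lambda|\ge1$ provides a *chain* of coordinate functionals $f_0,\dots,f_{d-1}$, which we scale so that

$$f_rA=\lambda(f_r+f_{r-1}),\qquad f_{-1}=0.\tag{4}$$

An efficient pair *feeds* the chain if some $f_r$ is non-zero on the difference of two of its possible successors. The chain is *excited* if some pair feeds it. In that case let $j$ be the least $r$ for which $f_r$ does not vanish on $V$. The *type* of the chain is the pair of odd positive integers

$$p=2j+1,\qquad q=2(d-j)-1.\tag{5}$$

**Definition.** Suppose the optimum of (2) is unique. The *exponent* $\theta$ is defined as follows.

(a) If there is no marginal state, then $\theta=0$ when $bQ^s$ vanishes on $V$ for all $s\ge0$, and $\theta=\frac12$ otherwise.

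(b) If there is a marginal state and an excited chain with $|\lambda|>1$, then $\theta=\frac12$.

(c) Otherwise $\theta$ is the greatest of $0$ and the numbers $\frac12(1-p/q)$, taken over the excited chains.

**Proposition 1.** *If (1) holds and the optimum of (2) is unique, then $1+\Delta_n\asymp n^\theta$. In particular, the gap is bounded, or has order $\sqrt n$, or has order $n^\theta$ for a fraction $\theta\in(0,\frac12)$ of odd denominator.*

It follows that $\theta$ does not depend on the choice of Jordan form. Orders such as $\log n$, $n^{1/4}$ and $\sqrt n/\log n$ are impossible at a unique optimum.

**Proposition 2.** *Let $\theta\in(0,\frac12)$ be rational.*

*(i) There are a project satisfying (1) and a rational $\alpha$ for which $\Delta_n\asymp n^\theta$.*

*(ii) If $\theta$ has odd denominator, then the project can be taken to be indexable with distinct indices, to be unichain and aperiodic under every stationary policy, and to have a unique optimum in (2). The order $n^\theta$ then persists under small changes in $\alpha$, the rewards and the non-zero transition probabilities.*

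We prove Proposition 1 in Sections 3 and 4, and Proposition 2 in Sections 5–7.

## 3. A noisy chain in a confined space

Consider an adapted process $\zeta(t)\in\mathbb C^d$ obeying

$$\zeta_r(t+1)=\lambda\big(\zeta_r(t)+\zeta_{r-1}(t)\big)+\xi_r(t+1)+v_r(t+1),\qquad 0\le r<d,\tag{6}$$

where $|\lambda|=1$ and $\zeta_{-1}=0$. The noise terms $\xi(t)$ are martingale differences, with $\xi_r=0$ for $r<j$, and $v$ is a control. We ask how large $v$ must be if the noise has variance of order $N$ and $\zeta$ is to stay of order $M\ge\sqrt N$. With $p,q$ as in (5), put

$$\tau=(M^2/N)^{1/q},\qquad \Gamma(N,M)=\sqrt N\,\tau^{-p/2}=\sqrt N\,(\sqrt N/M)^{p/q}.\tag{7}$$

Since $p+q=2d$, we have

$$\tau\,\Gamma(N,M)=M\tau^{1-d}.\tag{8}$$

**Proposition 3.** *Given $d$ and $C_0$, there are $K,c>0$ with the following property. Put $T=\lceil K\tau\rceil$, and let $\xi'(t)=\xi(t)1\{t\le\sigma\}$ for some stopping time $\sigma$. If*

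$$E|\zeta(t)|\le C_0M,\qquad E|\xi'_j(t)|^2\ge N/C_0,\qquad E|\xi'(t)|^4\le C_0N^2\qquad(1\le t\le T),$$

*then $\max_{1\le t\le T}E|v(t)|\ge c\,\Gamma(N,M)$.*

*Proof.* On multiplying all variables at time $t$ by $\lambda^{-t}$, we may take $\lambda=1$. Fix a smooth real function $\psi\not\equiv0$ supported in $[\frac13,\frac23]$, and define

$$a_0(t)=\psi(t/T),\qquad a_{r+1}(t)=a_r(t-1)-a_r(t).$$

Then $a_r(t)=(-T)^{-r}\psi^{(r)}(t/T)+O(T^{-r-1})$ for $r\le d$. These sequences vanish outside $0<t<T$ if $K$ is large. Summation by parts in (6) gives

$$\sum_t\sum_{r<d}a_r(t)\big[\xi_r(t+1)+v_r(t+1)\big]=\sum_t a_d(t)\zeta_{d-1}(t).$$

If $Z$ is the part of the left side involving $\xi$, it follows that

$$E|Z|\le CT\max_tE|v(t)|+CMT^{1-d}.\tag{9}$$

Let $Z'$ be the same sum with $\xi'$ in place of $\xi$. It is the stopped martingale, so $E|Z|\ge E|Z'|$. The terms with $r=j$ contribute at least $c\sqrt N\,T^{1/2-j}$ in $L^2$, and those with $r>j$ contribute at most $C\sqrt N\,T^{-1/2-j}$. Thus $E|Z'|^2\ge cNT^{1-2j}$ for large $K$.

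By Burkholder's inequality (Hall and Heyde (1980)), the squared $L^4$ norm of a martingale is at most a constant times the sum of the squared $L^4$ norms of its increments. Hence $E|Z'|^4\le C(NT^{1-2j})^2$. Hölder's inequality, in the form

$$E|Z'|^2\le(E|Z'|)^{2/3}(E|Z'|^4)^{1/3},\tag{10}$$

now gives $E|Z|\ge c\sqrt N\,T^{1/2-j}$.

The constants so far do not depend on $K$, and $MT^{1-d}\le K^{-q/2}\sqrt N\,T^{1/2-j}$. For $K$ large enough, (9) therefore yields $\max E|v(t)|\ge c\sqrt N\,T^{-p/2}$. ∎

The bound is attainable even if $\zeta$ must be confined with certainty. In the next assertion the conditional law of the noise may depend on earlier controls.

**Proposition 4.** *Fix $\kappa>0$ and $C_0$, and let $N$ be large, with $N^{1/2+\kappa}\le M\le N$. Suppose that*

$$P\big(|\xi(t+1)|>s\sqrt N\mid\text{history up to }t\big)\le C_0e^{-s^2/C_0}\qquad(s>0).$$

*Starting from $\zeta(0)=0$, one can choose each $v(t)$ after seeing $\xi(t)$ so that, for all $t$,*

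$$|\zeta(t)|\le M,\qquad E\zeta(t)=0,\qquad \|v(t)\|_2\le C(1+\Gamma(N,M)).$$

*Proof.* First replace $\xi$ by $\xi1\{|\xi|\le\sqrt N\log N\}$ minus its conditional mean. The discarded part has bounded $L^2$ norm, and we cancel it by the control. We may thus suppose that $|\xi|\le2\sqrt N\log N$, with conditional variance at most $CN$.

We next describe a *store* of time scale $T\ge1$. It is a copy of (6) under low-gain feedback, a standard device of constrained control (Lin and Saberi (1993)). Put $w_r=T^{d-1-r}\zeta_r$. Let $G$ be the companion matrix with $(Gw)_r=w_{r-1}$ for $r\ge1$ and characteristic polynomial $(s+1)^d$. The control $v_0(t+1)=\lambda T^{-d}(Gw(t))_0$, with its other components zero, gives

$$w(t+1)=\lambda(I+G/T)w(t)+\text{noise}.$$

An input $\xi$ contributes noise of size at most $CT^{(q-1)/2}|\xi|$. Since $G+I$ is nilpotent, there is an inner-product norm in which $\|G+I\|\le\frac12$. In that norm $\|I+G/T\|\le1-1/(2T)$.

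Set up stores $l=0,\dots,l^*-1$ with time scales $T_l=8^{-l}\tau$, where $l^*$ is the first $l$ with $T_l<1$. Let $\zeta$ be the sum of their unscaled contents. Call store $l$ *open* if $\|w^l(t)\|\le c_12^{-l}M$. Send $\xi(t+1)$ to the first store open at time $t$. If none is open, cancel it by the control.

The destination is chosen before the noise is seen. Each store therefore receives martingale differences, and $E\zeta=0$. A closed store contracts, so at all times

$$\|w^l\|\le c_12^{-l}M+C\tau^{(q-1)/2}\sqrt N\log N=c_12^{-l}M+CM\tau^{-1/2}\log N.$$

There are $O(\log N)$ stores, and $\tau\ge N^{2\kappa/q}$. Hence $|\zeta|\le M$ if $c_1$ is small and $N$ large.

Let $\pi_l$ be the supremum over $t$ of the probability that stores $0,\dots,l-1$ are all closed, with $\pi_0=1$. Orthogonality and the contraction give $E\|w^l(t)\|^2\le CN\pi_lT_l^q$. Since $N\tau^q=M^2$, Chebyshev's inequality yields

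$$\pi_{l+1}\le C4^l8^{-lq}\pi_l\le C2^{-l}\pi_l .$$

Thus $\pi_l\le C^l2^{-l(l-1)/2}$. The control used by store $l$ has $L^2$ norm at most

$$CT_l^{-d}(N\pi_lT_l^q)^{1/2}=C\,\Gamma(N,M)\,\pi_l^{1/2}8^{lp/2}.$$

Since $T_{l^*}<1$, the same expression with $l=l^*$ bounds the direct cancellations. The sum over $l$ is at most $C\,\Gamma(N,M)$. ∎

## 4. From the chain to the population

### Upper bounds

A *shadow population* is a population of $n$ projects, run by any non-anticipating rule from any initial states, with two extra freedoms. The number $\hat m(t)$ of active projects need not equal $m$. Also, after each transition, some number $a(t)$ of projects may be moved to states of the controller's choosing.

**Proposition 5.** *Assume (1). If a shadow population has expected reward at least $\rho$ at every time, and*

$$\big\|a(t)+|\hat m(t)-m|\big\|_2\le B\quad\text{for all }t,$$

*then $R_{\rm opt}(m)\ge\rho-C(1+B)$.*

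The proof is in the Appendix. Take for the shadow $n$ independent stationary copies of a relaxed optimum. Then $a(t)=0$ and $B\le\sqrt n$, so (1) alone implies

$$\Delta_n\le C\sqrt n.\tag{11}$$

**Proposition 6.** *Assume (1). Suppose there is exactly one marginal state, and that all excited chains have $|\lambda|=1$. Let $y_n/n$ be an optimum of (2) such that every efficient entry of $y_n$ is at least $cM$, where $n^{1/2+\kappa}\le M\le n$ for a fixed $\kappa>0$. For each excited chain let $N\in[M,n]$ bound the mass of $y_n$ on the pairs which feed it. Then*

$$\Delta_n\le C\Big(1+\sum_{\text{excited chains}}\Gamma(N,M)\Big).$$

*Proof.* We maintain a real vector $z(t)\in H$, starting at $0$, with $|z(t)|\le\varepsilon M$. Here $\varepsilon$ is so small that $y_n+\Lambda z(t)\ge0$. Round the entries of $y_n+\Lambda z(t)$ up or down, keeping the total $n$, and arrange the shadow projects with these counts of pairs.

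After the transition the state counts are

$$\bar y_n+Az(t)+\xi(t+1)+O(1),$$

where $\xi(t+1)\in V$ is their deviation from their conditional mean. We set $z(t+1)=Az(t)+\xi(t+1)+v(t+1)$, choosing $v$ separately on the parts of the Jordan form.

- On an excited chain the noise is, conditionally, a sum of $O(N)$ independent bounded centred terms. Hoeffding's inequality allows us to use Proposition 4, with a small multiple of $M$ as the limit.
- On an unexcited chain the coordinates remain zero without control.
- On the blocks with $|\lambda|<1$ we only truncate the noise, as in Proposition 4 with $N=n$. This part of $z$ stays $O(\sqrt n\log n)=o(M)$.

Finally take real parts, which is permissible because $A$ and $\xi$ are real.

The next arrangement can be reached by moving at most $C(1+|v(t+1)|)$ projects, and $\hat m(t)-m=O(1)$. Since $Ez(t)=0$, the expected reward is $R(m)+O(1)$. Proposition 5 completes the proof. ∎

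Now suppose the optimum $y^*$ is unique. If $\theta=\frac12$, the upper bound in Proposition 1 is (11). In case (c) of the Definition it is Proposition 6 with $M=N=n$, since $\Gamma(n,n)=n^{(1-p/q)/2}$.

In case (a) with $\theta=0$, start a shadow from a rounding $n\bar y^*+z(0)$ of $n\bar y^*$. Use efficient phases and make no moves. The noise never affects the number active, so $\hat m(t)-m=b(Q^tz(0))=O(1)$. The expected reward is $R(m)+O(1)$, and Proposition 5 shows that $\Delta_n$ is bounded.

### Lower bounds

The population is a finite decision process, and so has an optimal stationary policy (Puterman (1994), Chapter 9). Start this policy from the Cesàro limit of its state distribution. We obtain a stationary process of mean reward $R_{\rm opt}(m)$. Let $Y(t)$ be its counts of pairs, $X(t)$ its counts of states in $\mathcal S$, and $L(t)$ the number of projects in inefficient pairs.

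By strict complementarity (Goldman and Tucker (1956)), the shortfall of any feasible $y$ from the optimum of (2) is a linear form in its inefficient entries, with fixed positive coefficients. Since $EY(t)/n$ is feasible,

$$EL(t)\le C\Delta_n.\tag{12}$$

Let $\xi(t+1)\in V$ be the noise in the transitions of those projects which are in efficient pairs at time $t$. By (11), compactness and uniqueness, $EY(t)/n\to y^*$. Variances add over projects. So, if a functional $f$ does not vanish on $V$, we have for large $n$

$$E|f\xi|^2\ge cn,\qquad E|\xi|^4\le Cn^2,\qquad E|f\xi|\ge c\sqrt n,\tag{13}$$

the last by (10).

*Case (a).* Here $X(t+1)=QX(t)+\xi(t+1)+O(L(t))$ and $b(X(t))=m+O(L(t))$. Choose $s$ such that $bQ^s$ does not vanish on $V$. Then

$$m=bQ^{s+1}X(0)+\sum_{u=1}^{s+1}bQ^{s+1-u}\xi(u)+O\Big(\sum_{u=0}^{s+1}L(u)\Big).$$

Take expectations conditional on the histories up to times $1$ and $0$, and subtract. This gives $E|bQ^s\xi(1)|\le C\,EL(0)$. By (12) and (13), $\Delta_n\ge c\sqrt n$.

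In the other two cases let $z(t)$ be the orthogonal projection of $X(t)-n\bar y^*$ on $H$. All but $L(t)$ of the projects are in efficient pairs, and the constraint fixes the number active at $x_0$. Therefore $Y(t)=ny^*+\Lambda z(t)+O(L(t))$, and

$$z(t+1)=Az(t)+\xi(t+1)+v(t+1),\qquad |v(t+1)|\le C(L(t)+L(t+1)).\tag{14}$$

*Case (b).* Project (14) on an excited block with $|\lambda|>1$, keeping the same notation. Choose a norm on the block in which $\|Az\|\ge\rho\|z\|$, with $\rho>1$. Stationarity and Jensen's inequality give $E\|z\|\ge\rho E\|z\|-E\|v\|$. So $E\|z\|\le C\Delta_n$, and then (14) gives $E\|\xi\|\le C\Delta_n$. By (13), $\Delta_n\ge c\sqrt n$.

*Case (c).* For any excited chain the variables $\zeta_r=f_rz$ satisfy (6), and $|\zeta|\le Cn$. Apply Proposition 3 with $N=M=n$ and $\sigma=\infty$. By (12)–(14), $\Delta_n\ge cn^{(1-p/q)/2}$.

This proves Proposition 1. ∎

## 5. Complex discount factors

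The chains can be read off from a quantity which Whittle introduced for another purpose. Suppose there is exactly one marginal state, and that $Q$ has spectral radius less than 1 on $H$. Define

$$F_\beta(z)=\sum_{t\ge0}\beta^tb(Q^tz)\quad(z\in H),\qquad w(\beta)=1+\beta F_\beta(\delta).$$

Both are analytic on a neighbourhood of the closed unit disc.

For $0<\beta<1$, $w(\beta)$ is the extra discounted activity caused by one activation of the marginal state. It is the difference between the two sides of Whittle's indexability test, inequality (21) of his paper, with the resting set held fixed. It is also the marginal workload of Niño-Mora (2002). That test concerns the sign of $w$ at a real discount factor. The gap depends on its complex zeros.

**Proposition 7.** *Under these assumptions the chains correspond one-to-one to the zeros $\beta_0=1/\lambda$ of $w$ in the closed unit disc. The length $d$ of a chain is the multiplicity of the zero. For $z\in H$, the number of initial members of the chain which annihilate $z$ is the smaller of $d$ and the order of vanishing of $F_\beta(z)$ at $\beta_0$.*

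*Proof.* Since $A$ is a rank-one perturbation of $Q$,

$$\det(I-\beta A)=w(\beta)\det(I-\beta Q),\qquad F_\beta(I-\beta A)=w(\beta)\,b.$$

The first identity identifies the eigenvalues and their multiplicities. Put $\beta=\beta_0/(1+s)$ and expand $F_\beta=\sum f_rs^r$. The second identity then gives (4) for $r<d$. Also $f_0\ne0$, since $f_0(\delta)=-1/\beta_0$. So $f_0,\dots,f_{d-1}$ form a single chain of full length, and the last assertion follows from the expansion. ∎

## 6. The timetable project

Let $W$ and $U$ be polynomials with coefficients 0 or 1 and constant term 1, and let $\ell\ge\max(\deg W,\,1+\deg U)$. The *timetable project* $\Pi(W,U)$ has a *hub*, a *junction*, and three tracks of $\ell$ states each, called the *job*, *idle* and *service* tracks.

From the hub the project enters the job track if active, and the idle track if passive. No other transition depends on the phase. A track is traversed at one state per step and leads to the junction. From the junction the project stays put, goes to the hub, or enters the service track, with positive probabilities $\rho_0,\rho_1,\rho_2$. Condition (1) holds, and every stationary policy is unichain and aperiodic.

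The $t$th job state is *demanding* if $\beta^t$ occurs in $W$. The $t$th service state is demanding if $\beta^{t-1}$ occurs in $U$. Take $g_2=0$. Away from the hub let $g_1$ have distinct values, positive on demanding states, negative elsewhere, and lowest on the idle track. At the hub let $g_1$ be minus the sum of $g_1$ over the demanding job states.

*Indexability.* Away from the hub the phase does not affect the motion, so the index is $g_1(x)$. At the hub, under a subsidy $\nu$ for passivity, the advantage of activity is

$$g_1(\text{hub})-\nu+\sum_{t=1}^{\ell}\big[\max(g_1(\text{job}_t),\nu)-\max(g_1(\text{idle}_t),\nu)\big].$$

Each bracket is non-increasing in $\nu$. The advantage is thus strictly decreasing, and it vanishes at $\nu=0$. The project is indexable with distinct indices.

*The relaxed optimum.* A feasible $y$ gives each job state the mass $y(\text{hub},1)$. Hence $g\cdot y\le0$, with equality exactly when the active states other than the hub are the demanding ones.

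If we identify the job and idle tracks, the motion does not depend on the policy. The mass $\omega_0$ of the hub and the mass $\omega_1$ of each service state are therefore fixed. When $g\cdot y=0$ the total activity is $y(\text{hub},1)W(1)+\omega_1U(1)$. So, provided

$$\omega_1U(1)<\alpha<\omega_1U(1)+\omega_0W(1),\tag{15}$$

the optimum is unique, $\mathcal S=\mathcal X$, and the hub is marginal.

*The chains.* The job and idle tracks reach the junction together, so $w=W$. Let $F_*$ be the discounted activity from the junction when the hub is rested. Conditioning on the first step gives

$$F_*=\frac{\rho_2\beta\,U(\beta)}{1-\rho_0\beta-\rho_1\beta^{\ell+2}-\rho_2\beta^{\ell+1}} .$$

The denominator has no zero in the closed unit disc other than 1.

The space $V$ is spanned by two differences: hub minus junction, and first service state minus junction. On these $F_\beta$ takes the values

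$$D_1=(\beta^{\ell+1}-1)F_*,\qquad D_2=U+(\beta^\ell-1)F_* .$$

At any $\beta_0\ne1$ in the closed disc, both vanish to at least the order of $U$. The combination $\beta(\rho_1D_1+\rho_2D_2)=(1-\beta)F_*$ has exactly that order, for $\beta_0\ne 0$. By Proposition 7, a zero of $W$ in the closed disc gives a chain with $d$ equal to its multiplicity in $W$. The chain is excited precisely when the multiplicity in $U$ is smaller, and $j$ is then that multiplicity.

*Proof of Proposition 2(ii).* Given odd positive $p,q$, put $d=(p+q)/2$ and $j=(p-1)/2$, and define

$$W_{p,q}(\beta)=\prod_{s=0}^{d-1}(1+\beta^{3^s}),\qquad U_{p,q}(\beta)=\prod_{s=d-j}^{d-1}(1+\beta^{3^s}).\tag{16}$$

The coefficients are 0 or 1, by uniqueness of ternary expansions. Such products are a familiar source of high-order zeros at $-1$; see Borwein and Mossinghoff (2003).

The zeros of $W_{p,q}$ are the roots of unity of order $2\cdot3^a$, for $0\le a<d$. Such a root has multiplicity $d-a$ in $W_{p,q}$ and $\min(j,d-a)$ in $U_{p,q}$. The excited chains therefore have types $(p,q-2a)$ with $q-2a>0$. The greatest value of $\Gamma$ comes from the chain at $\beta=-1$, of type $(p,q)$.

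If $\theta$ has odd denominator then $1-2\theta=p/q$ with $p,q$ odd. Proposition 1 gives $\Delta_n\asymp n^\theta$ for $\Pi(W_{p,q},U_{p,q})$. This holds for all positive $\rho_0,\rho_1,\rho_2$ and all rational $\alpha$ satisfying (15). The optimum is unique and non-degenerate, so small changes in the data leave the efficient pairs unchanged, and hence also the exponent. ∎

The example of the Introduction is the case $p=1$, $q=3$, with fourteen states. The choice $p=3$, $q=5$ gives $n^{1/5}$.

## 7. The project with a reserve

We now prove Proposition 2(i).

*Choice of parameters.* Write $2\theta=a/(a+a')$ with $a,a'$ positive integers. The numbers

$$\phi=\frac{1+2a'k}{1+2a'k'}\qquad(k,k'=0,1,2,\dots)$$

are dense in $(0,\infty)$. Choose one with $\theta<\phi<\min(2\theta,\frac12)$. Then $1-2\phi=p'/q'$ with $p',q'$ odd and positive. Also

$$\frac{\phi(1-2\theta)}{2\theta-\phi}=\frac{1+2a'k}{2ak'-2(a+a')k-1}=\frac pq$$

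with $p,q$ odd and positive. Multiplying numerator and denominator by 3 if necessary, we may suppose $q,q'\ge3$.

Let $\Gamma$ and $\Gamma'$ be the functions (7) for these two types, and put $M_0=n^{\theta/\phi}$. Then $\frac12<\theta/\phi<1$, and

$$\Gamma'(M,M)=M^\phi,\qquad \Gamma(n,M_0)=M_0^\phi=n^\theta.\tag{17}$$

Let $W_1=W_{p,q}$ and $U_1=U_{p,q}$. Take an even integer $h>\deg W_1$, and let $W_2(\beta)=W_{p',q'}(\beta^h)$ and $U_2(\beta)=U_{p',q'}(\beta^h)$. The zeros of $W_2$ are roots of unity of order divisible by 4, so none is a zero of $W_1$. The products $W_1W_2$, $W_1U_2$ and $U_1W_2$ have coefficients 0 or 1.

*The project.* The state space has two parts.

- The *reserve* has the states and transitions of $\Pi(W_1W_2,\,W_1U_2)$.
- The *bulk* has only a junction and a service track, so that $\rho_1=0$. Its service polynomial is $U_1W_2$.

We make one change to the transitions: a project activated at either junction moves to the other junction. Condition (1) then holds. The reward is $0$ for either phase at the hub, for activity at a demanding state, and for passivity at any other state. Every other pair has reward $-1$.

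Let $\alpha$ be the equilibrium activity rate of a bulk project which uses only pairs of reward $0$. We require it to lie in the interval (15) for the reserve. The lower end of that interval can be made arbitrarily small by reducing the reserve's service probability. The bulk rate varies continuously from $0$ with the bulk's service probability. So the requirement can be met with rational probabilities.

Now $R(m)=0$, and the optima of (2) are the mixtures of a bulk solution $y_B$ and a reserve solution $y_R$. The efficient pairs are those of reward $0$. The two parts are the classes, and the hub is the only marginal state.

The only random efficient transitions are at the junctions. The calculation of Section 6 applies to each part, with $D_1$ omitted in the bulk. It gives $w=W_1W_2$ and the following description.

- At the zeros of $W_1$, only the bulk junction can feed a chain. The greatest cost (7) belongs to type $(p,q)$.
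- At the zeros of $W_2$, only the reserve junction can feed a chain. The greatest cost belongs to type $(p',q')$.

*Upper bound.* Apply Proposition 6 to $y_n=(n-M_0)y_B+M_0y_R$, with $M=M_0$. Take $N=n$ for the first family of chains and $N=M_0$ for the second. By (17), $\Delta_n\le Cn^\theta$.

*Lower bound.* A policy may give the reserve any size, and may vary that size with time. Consider an optimal policy in equilibrium, so that $\Delta_n=EL(t)$. We may suppose $\Delta_n\le n^\theta$, since otherwise there is nothing to prove.

Let $\mu(t)$ be the number of projects in the reserve. Then $|\mu(t+1)-\mu(t)|\le L(t)$. The vector

$$z(t)=X(t)-(n-\mu(t))\bar y_B-\mu(t)\bar y_R$$

lies in $H$, and satisfies (14) by the same argument as before. Its reserve part is $O(\mu(t))$. Its bulk part $z_B$ obeys (14) with the stable operator $Q$ in place of $A$, because $\delta$ is supported on the reserve. Stationarity gives

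$$E|z_B(t)|\le C(\sqrt n+\Delta_n)\le C\sqrt n.$$

Consider the events

$$G_0=\{\mu(0)\le M_0\},\qquad G_i=\{2^{i-1}M_0<\mu(0)\le2^iM_0\}\quad(i\ge1).$$

Some $G_i$ has probability at least $(1-2^{-\phi})2^{-i\phi}$. Fix such an $i$, put $M=2^iM_0$, and write $E'$ for expectation conditional on $G_i$. For $t\ge0$,

$$E'L(t)\le C2^{i\phi}\Delta_n\le CM^\phi,\qquad E'|z_B(t)|\le C2^{i\phi}\sqrt n\le CM.\tag{18}$$

If $i=0$, take a chain of type $(p,q)$ fed by the bulk, with $N=n$. If $i\ge1$, take a chain of type $(p',q')$ fed by the reserve, with $N=M$. In either case the cost (7) equals $M^\phi$, by (17). We check the hypotheses of Proposition 3 under $E'$, on a time interval $[t_0,t_0+T]$, where $t_0$ is a constant chosen below.

Put $\Sigma=\sum_{t=0}^{t_0+T}L(t)$. The chain has $d\ge2$, and $\tau\to\infty$ uniformly in $i$. For any fixed $K$, (8) and (18) therefore give $E'\Sigma=o(M)$. Since $\mu(t)\le M+\Sigma$ on the interval, we have $E'|z(t)|\le CM$ for large $n$, with $C$ independent of $K$.

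If $i=0$, then $M=o(n)$. The expected number of passive projects at the bulk junction is thus at least $cn$, and the moment conditions hold with $\sigma=\infty$.

If $i\ge1$, identify the job and idle tracks. The expected reserve counts then evolve by a fixed irreducible aperiodic stochastic matrix, with an error $O(E'L(t))$ at step $t$. Their initial total exceeds $M/2$. So, for a suitable constant $t_0$, the expected number of passive projects at the reserve junction is at least $cM-o(M)$ throughout the interval.

In this case let $\sigma$ be the first time at which $\mu>2M$. On $\{\sigma\le t\}$ we have $\Sigma>M$, and so $\mu(t)\le2\Sigma$. That event therefore contributes only $o(M)$ to the expected number at the junction, and $E'|\xi_j'(t+1)|^2\ge cM$. On $\{\sigma>t\}$ at most $2M$ projects feed the chain, so its stopped noise has fourth moment at most $CM^2$.

In both cases Proposition 3 gives $\max_tE'|v(t)|\ge cM^\phi$. By (14) and (18),

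$$2^{i\phi}\Delta_n\ge cM^\phi=c\,2^{i\phi}n^\theta .$$

Hence $\Delta_n\ge cn^\theta$. ∎

## 8. The scope of the results

The lower bounds apply to every policy which obeys the rigid constraint. In particular they apply to the index policy for the projects of Section 6. The upper bounds use other policies, and we make no assertion about $R_{\rm opt}-R_{\rm ind}$.

Section 7 shows that uniqueness cannot be dropped from Proposition 1, but it does not classify the tied case. We do not know whether the gap then always has an exponent, or whether that exponent must be rational. Nor do we claim that the project of Section 7 is indexable.

## Appendix: Proof of Proposition 5

The real projects will follow the shadow as far as they can. The idea of following simulated projects is due to Hong et al. (2023), and the use of a fixed order of labels resembles the ID policy of Hong et al. (2024a). Here a randomised pool, whose size is allowed to decrease only slowly, brings strays back under assumption (1) alone.

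Pair the real projects $1,\dots,n$ with the shadow projects by a uniformly random permutation, independent of the shadow. A real project is a *stray* if its state differs from that of its partner. Put $\varepsilon=\frac15\min(\alpha,1-\alpha)$ and $e(t)=|\hat m(t)-m|$.

Let $K^*(t)$ be the least $K\ge1$ such that, for every $l$ in $[K,n]$, the number of active partners among the first $l$ labels is within $\varepsilon l$ of $l\hat m(t)/n$. Hoeffding's (1963) bound for sampling without replacement gives

$$P(K^*(t)>K)\le\sum_{l\ge K}2e^{-2\varepsilon^2l}.$$

So $\|K^*(t)\|_2\le C$.

Fix $\eta\in(0,1)$, to be chosen later, and start with $K(-1)=n$. Put $K^-(t)=\lfloor(1-\eta)K(t-1)\rfloor$, and let $S(t)$ count the strays whose labels exceed $K^-(t)$. Define

$$K(t)=\min\Big\{n,\ \max\big(K^-(t),\,K^*(t),\,\lceil(S(t)+e(t))/\varepsilon\rceil\big)\Big\}.\tag{19}$$

The *pool* consists of the first $K(t)$ projects together with all strays. It has at most $2K(t)$ members.

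A project outside the pool takes its partner's phase, and the partner copies its transition. Inside the pool we activate a uniformly random subset, of the size needed to make the total $m$. Partners of pool members make independent simulated transitions. This rule is non-anticipating and leaves the law of the shadow unchanged.

We check that the required subset exists. If $K(t)=n$ this is clear. Otherwise $e(t)\le\varepsilon K(t)$, and the number to be activated in the pool is at least

$$(\alpha-\varepsilon)K(t)-2e(t)\ge2\varepsilon K(t).$$

The same final bound holds for the number to be rested. In either case each member of the pool receives each phase with conditional probability at least $\varepsilon$.

By (1) there is an $s$ for which $(P_1+P_2)^s$ has positive entries. Condition on the pairing, on the entire path of the shadow, and on the real history up to time $t$. The later randomisations and transitions in the pool retain their laws. A stray at time $t$ has a possible path of length $s$ to its partner's state at time $t+s$, and it remains in the pool while it is a stray. It therefore meets its partner within $s$ steps with probability at least $\gamma=(\varepsilon p_{\min})^s$, where $p_{\min}$ is the least positive transition probability.

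Let $S'$ be the number of projects counted in $S(t)$ which remain strays up to time $t+s$. Then $S'\le S(t)$, and its conditional mean is at most $(1-\gamma)S(t)$. Hence $\|S'\|_2\le\sqrt{1-\gamma}\,\|S(t)\|_2$.

A project newly counted at time $u$ has either had its partner moved, or has a label in $(K^-(u),K(u-1)]$. Consequently

$$S(t+s)\le S'+\sum_{u=t+1}^{t+s}\big(a(u)+\eta K(u-1)+1\big).$$

Let $\bar S$ and $\bar K$ be the upper limits of $\|S(t)\|_2$ and $\|K(t)\|_2$ as $t\to\infty$. Both are at most $n$. The last inequality gives

$$\bar S\le C(1+B+\eta\bar K).$$

On the other hand, squaring (19) and bounding the maximum of the squares by their sum gives

$$\bar K^2\le(1-\eta)\bar K^2+C(1+B^2+\bar S^2).$$

Thus $\eta\bar K^2\le C_1(1+B^2+\eta^2\bar K^2)$, where $C_1\ge1$ does not depend on $\eta$. The choice $\eta=1/(2C_1)$ yields $\bar K\le C(1+B)$. The real and shadow rewards differ only in the pool, and the assertion follows. ∎
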